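\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Img}{Im}

\title{\textbf{Kernel Flows One Eigenvector at a Time:\\
A Short Proof of Rank Compression and Spectral Truncation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Huang describe the steady states of a wide network with a
$C$-dimensional linear readout and $\ell_2$-regularization: the feature kernel
has rank at most $C$, and for squared loss a stable kernel has a
``water-filling'' spectrum. We give a short proof in two stages. First, we
evaluate the fixed-point equation on one eigenvector of the kernel. This gives
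the rank bound, the alignment with the labels, and all nonzero eigenvalues.

Second, we show that a steady state which omits a strong label mode is unstable
under a rank-one perturbation. The proof covers the kernel ODE and the coupled
feature--readout dynamics, at all learning rates and at every width for which
the law can hold. It uses no trace inequality, nuclear norm, or balance
identity, and it does not pass through global optimality.
\end{abstract}

\section{Introduction}

When features are trained, their kernel adapts to the labels. Li and Huang
\cite{lh} study this process by treating the features as free variables. Their
main result concerns the steady-state kernel $K$. For any convex loss,
$\rank K\le C$ (their Theorems 2 and 14). For squared loss, a stable $K$ shares
an eigenbasis with the label Gram matrix (their Lemma 3), and a label
eigenvalue $\sigma_i$ produces the kernel eigenvalue
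\begin{equation}\label{eq:law}
 k_i=\lambda\Big(\sqrt{\sigma_i/\tau}-1\Big)_+,\qquad \tau=\lambda\mu
\end{equation}
(their Theorem 4), where $\lambda$ and $\mu$ are the two regularization
strengths. They assert this law both for an instantaneous readout and for
coupled training.

Their proof treats rank and alignment separately. Alignment comes from the
equality case of von Neumann's trace inequality, applied to a global minimizer
of an effective energy. That every stable state is such a minimizer is not
proved there.

Complete arguments can be assembled from the matrix factorization literature in
two ways. The convex route uses the variational form of the nuclear norm,
certifies that a rank-deficient local minimizer is global, and then applies the
singular value thresholding formula \cite{bmp,csp}; Zhu et al.\ \cite{zhu} use
such a certificate for neural collapse. One must afterwards recover $K$ from
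the product of the two layers. The enumerative route shows that the layers are
balanced, rotates them into an orthogonal normal form, matches them with
singular vectors of the labels, and identifies the saddles \cite{zhou,cjw}. It
also handles narrow networks, where \eqref{eq:law} fails.

Our route is shorter because stationarity alone makes each eigenvector of $K$
with positive eigenvalue an eigenvector of the label Gram matrix. There is no
optimization problem to solve and no normal form for the weights to construct.

\textbf{Contributions.}
\begin{itemize}
\item \textbf{One identity for rank, alignment, and magnitude.} All three follow
from Eq.~\eqref{eq:key} below (Theorem~\ref{thm:rank} and
Lemma~\ref{lem:align}).
\item \textbf{The law at every stable state.} We prove \eqref{eq:law} from
Lyapunov stability, for the kernel ODE (Theorem~\ref{thm:law}) and for the
parameter flows (Theorem~\ref{thm:coupled}).
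\end{itemize}

The contribution is the proof, and several of its ingredients have precedents.
That $XZ+ZX=0$ and $X\succeq0$ force $XZ=0$ is familiar from semidefinite
programming (cf.\ \cite{aho}). At critical points of the factorized objective,
the conclusion of \eqref{eq:key} is a form of \cite[Proposition~2]{csp}. The
perturbation along an unused feature direction in Theorem~\ref{thm:coupled} is
the standard one of \cite{bmp,csp,zhu}. Equation~\eqref{eq:scalar} appears in
\cite{lh} as a one-sample example. We prove each of these steps where it is
needed.

\paragraph{Assumptions and scope.}
We use the free-feature model of \cite{lh}, with $\lambda,\mu>0$ and a
differentiable convex loss. The labels are arbitrary: their eigenvalues may
repeat or equal $\tau$. ``Stable'' means Lyapunov stable, so attraction is not
assumed. We do not treat the separate results of \cite{lh} on noise and
self-supervision. Besides the spectral theorem, we use one textbook fact: an
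equilibrium of a $C^1$ vector field is unstable if the Jacobian there has an
eigenvalue with positive real part \cite[Theorem~4.7]{khalil}.

\section{Model and Kernel Dynamics}

\subsection{Mathematical Formulation}

Let $Y\in\mathbb R^{N\times C}$ be the labels, $\Phi\in\mathbb R^{k\times N}$
the features, and $W\in\mathbb R^{C\times k}$ the readout. The prediction is
$\hat Y=\Phi^\top W^\top$, and the objective is
\[
 \mathcal J(W,\Phi)=\mathcal L(\hat Y,Y)+\frac\lambda2\|W\|_F^2
 +\frac\mu2\|\Phi\|_F^2 .
\]
Write $K=\Phi^\top\Phi$, $R=-\nabla_{\hat Y}\mathcal L$, $M=RR^\top$, and
$M_Y=YY^\top$. The \textbf{coupled flow} is the gradient flow of $\mathcal J$
with learning rates $\eta_W,\eta_\Phi>0$:
\begin{equation}\label{eq:coupled}
 \dot W=\eta_W(R^\top\Phi^\top-\lambda W),\qquad
 \dot\Phi=\eta_\Phi(W^\top R^\top-\mu\Phi).
\end{equation}

\subsection{The Kernel ODE and Its Fixed Points}

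The optimal readout for fixed $\Phi$ is characterized by
\begin{equation}\label{eq:readout}
 \lambda W=R^\top\Phi^\top .
\end{equation}
Imposing this at all times, with $\eta_\Phi=1$, gives the \textbf{fast-readout
flow} $\lambda\dot\Phi=\Phi(M-\tau I)$ and hence the \textbf{kernel ODE}
\begin{equation}\label{eq:ode}
 \lambda\dot K=K(M-\tau I)+(M-\tau I)K .
\end{equation}
Call $K\succeq0$ a \emph{steady kernel} if the right side vanishes. A steady
state of the coupled flow satisfies \eqref{eq:readout}, so it is steady for the
fast-readout flow. Thus steady states of all three flows have steady kernels.

For the squared loss $\frac12\|\hat Y-Y\|_F^2$ we have $R=Y-\hat Y$, while
\eqref{eq:readout} gives $\hat Y=KR/\lambda$. Therefore $Y=(I+K/\lambda)R$ and
\begin{equation}\label{eq:ridge}
 M_Y=(I+K/\lambda)\,M\,(I+K/\lambda).
\end{equation}
This determines $M$ from $K$ and turns \eqref{eq:ode} into the closed ODE of
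\cite{lh} on the positive semidefinite cone.

\section{Spectral Analysis of Steady Kernels}

\subsection{Rank Compression from One Eigenvector}

\begin{theorem}[Rank Compression]\label{thm:rank}
For any differentiable convex loss, every steady kernel satisfies
$\ker M\subseteq\ker K$ and $\rank K\le\rank M\le C$.
\end{theorem}

\begin{proof}
Let $Ku=\kappa u$ with $\kappa>0$, and apply the right side of \eqref{eq:ode}
to $u$. Since $K+\kappa I$ is invertible,
\begin{equation}\label{eq:key}
 \boxed{(K+\kappa I)(M-\tau I)u=0,\qquad\text{and so}\qquad Mu=\tau u.}
\end{equation}
Such vectors span $\Img K$, so $\Img K\subseteq\Img M$. Both claims follow,
because $K$ and $M$ are symmetric and $R$ has $C$ columns.
\end{proof}

\subsection{Exact Spectrum: The Squared Loss Case}

From now on the loss is squared.

\begin{lemma}[Alignment from Stationarity]\label{lem:align}
For every steady kernel there is an orthonormal basis $u_1,\dots,u_N$ with
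$Ku_i=k_iu_i$ and $M_Yu_i=\sigma_iu_i$, in which
$\sigma_i=\tau(1+k_i/\lambda)^2$ whenever $k_i>0$.
\end{lemma}

\begin{proof}
Take an orthonormal basis of $\Img K$ made of eigenvectors $u_i$ of $K$. By
\eqref{eq:ridge} and \eqref{eq:key}, $M_Yu_i=\tau(1+k_i/\lambda)^2u_i$. Extend
these vectors to an orthonormal eigenbasis of $M_Y$. The added vectors are
orthogonal to $\Img K$, so they lie in $\ker K$.
\end{proof}

If $k_i>0$, the lemma gives $\sigma_i>\tau$ and \eqref{eq:law}. If $k_i=0$ and
$\sigma_i\le\tau$, then \eqref{eq:law} holds trivially. The law can therefore
fail only at a \emph{missing mode}: a basis vector $u$ with
\[
 Ku=0,\qquad M_Yu=\sigma u,\qquad \sigma>\tau .
\]
Let $K_*$ be the matrix obtained by applying \eqref{eq:law} to the eigenvalues
of $M_Y$. A steady kernel with no missing mode equals $K_*$.

\begin{theorem}[Spectral Truncation]\label{thm:law}
Every stable steady state of the kernel ODE equals $K_*$.
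\end{theorem}

\begin{proof}
Suppose $u$ is a missing mode. On the ray $K+xuu^\top$, $x\ge0$,
Eq.~\eqref{eq:ridge} shows that all matrices in \eqref{eq:ode} are diagonal in
the basis of Lemma~\ref{lem:align}, and that only their $u$-entries depend on
$x$. The ray is therefore invariant, with
\begin{equation}\label{eq:scalar}
 \lambda\dot x=2x\left(\frac{\sigma}{(1+x/\lambda)^2}-\tau\right).
\end{equation}
The right side is positive for $0<x<x_*:=\lambda(\sqrt{\sigma/\tau}-1)$. An
arbitrarily small $x>0$ thus grows to $x_*$, and $K$ is unstable.
\end{proof}

\paragraph{Physical Interpretation.}
Equation~\eqref{eq:key} says that every mode the kernel uses is left with
squared residual exactly $\tau$. An unused mode keeps its full squared residual
$\sigma$. If this exceeds $\tau$, any small feature placed in that mode grows.

\section{Stability Beyond Time-Scale Separation}

Theorem~\ref{thm:rank} and Lemma~\ref{lem:align} already apply to the parameter
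flows. It remains to produce the perturbation above in parameter space. Let
$r=\rank K_*\le C$ be the number of eigenvalues of $M_Y$ exceeding $\tau$. The
wide-network assumption of \cite{lh} enters only as $k\ge r$.

\begin{theorem}[Spectral Truncation in Parameter Space]\label{thm:coupled}
Let $k\ge r$. Every stable steady state of the fast-readout flow or the coupled
flow, and every local minimizer of $\mathcal J$, has kernel $K_*$.
\end{theorem}

\begin{proof}
In each case $K$ is steady and \eqref{eq:readout} holds. Suppose $u$ is a
missing mode. Then $\rank\Phi=\rank K<r\le k$ by Lemma~\ref{lem:align}, so some
unit vector $z$ has $\Phi^\top z=0$. The features $\Phi_s=\Phi+szu^\top$ have
kernel $K+s^2uu^\top$.

\textbf{1. Fast readout.} Starting from $\Phi_s$, however small $s\ne0$ is, the
kernel moves to $K+x_*uu^\top$ by \eqref{eq:scalar}. So $\Phi$ is unstable.

\textbf{2. Coupled flow and local minimizers.} We have $Wz=0$ by
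\eqref{eq:readout}. The vector $y=R^\top u$ has $\|y\|^2=u^\top Mu=\sigma$ by
\eqref{eq:ridge}. Put $W_s=W+(s/\lambda)yz^\top$. The prediction becomes
$\hat Y+(s^2/\lambda)uy^\top$, and so
\[
 \mathcal J(W_s,\Phi_s)-\mathcal J(W,\Phi)
 =\Big(\frac{\sigma s^4}{2\lambda^2}-\frac{\sigma s^2}{\lambda}\Big)
  +\frac{\sigma s^2}{2\lambda}+\frac{\mu s^2}{2}
 =-\frac{\sigma-\tau}{2\lambda}s^2+O(s^4).
\]
Hence $(W,\Phi)$ is not a local minimizer, and the Hessian $H$ of $\mathcal J$
has a negative direction. The Jacobian of \eqref{eq:coupled} is $-DH$, where
$D\succ0$ is the diagonal matrix of learning rates. It is similar to
$-D^{1/2}HD^{1/2}$, which has a positive eigenvalue, so the state is unstable.
\end{proof}

This completes the proof of the main result of \cite{lh}.

\begin{remark}[Necessity of the Hypotheses]
Stability cannot be dropped, because $K=0$ is always steady. The width
condition cannot be weakened, because $\rank K\le k$ and $\rank K_*=r$.
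\end{remark}

\begin{remark}[The Variational Statement]\label{rem:energy}
The effective energy of \cite{lh} is
\[
 E(K)=\Tr\big(Y^\top(I+K/\lambda)^{-1}Y\big)+\mu\Tr K
 =2\min_W\mathcal J(W,\Phi).
\]
Its sublevel sets in the positive semidefinite cone are compact, so it has a
minimizer $K$. Then $\Phi=K^{1/2}$ and its optimal readout minimize
$\mathcal J$ at width $N\ge r$, and Theorem~\ref{thm:coupled} gives $K=K_*$.
Thus $K_*$ is the unique minimizer. Since $E$ does not increase along
\eqref{eq:ode}, $K_*$ is indeed stable.
\end{remark}

\section{Conclusion: What Stationarity and Stability Each Decide}

\textbf{1. Stationarity decides the geometry.} The rank bound, the shared
eigenbasis, and the nonzero eigenvalues all come from \eqref{eq:key}. They hold
at every steady state, saddles included.

\textbf{2. Stability decides which modes are present.} Its only role is to
exclude a missing mode, and one rank-one perturbation does so in all three
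flows. Appendix~\ref{app:conv} shows that, for the kernel ODE, a positive
definite initial kernel can replace the stability hypothesis.

\appendix
\section{Convergence from a Positive Definite Kernel}\label{app:conv}

The main text does not depend on this appendix. It covers another reading of
the ``learned kernel'' in \cite{lh}, as the limit of a training run. The idea
that a wrong limit would force exponential growth is used for a different flow
in \cite[Appendix~C.6]{noise}.

\begin{proposition}[Convergence to the Truncated Spectrum]
For squared loss, every solution of \eqref{eq:ode} with $K(0)\succ0$ converges
to $K_*$.
\end{proposition}

\begin{proof}
\textbf{1. Limit points.} Put $G=(M-\tau I)/\lambda$ and write
$K=\Phi^\top\Phi$, where $\dot\Phi=\Phi G$ and $\Phi(0)=K(0)^{1/2}$. This is the
gradient flow of the smooth function
$\frac12E(\Phi^\top\Phi)\ge\frac\mu2\|\Phi\|_F^2$. So $\Phi$ is bounded and
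$\int_0^\infty\|\dot\Phi\|_F^2\,dt<\infty$. Since $\ddot\Phi$ is also bounded,
$\dot\Phi\to0$. Hence $\dot G\to0$, and every limit point of $K(t)$ is steady.

At a steady kernel, Lemma~\ref{lem:align} and \eqref{eq:ridge} show that $G$ has
eigenvalue $0$ where $k_i>0$ and $(\sigma_i-\tau)/\lambda$ where $k_i=0$. Choose
$\gamma>0$ below every positive number $(\sigma_i-\tau)/\lambda$, and set
$Q=G-\gamma I$. Then $Q$ is invertible at every limit point. By compactness
there is $T$ such that $2Q^2+\dot Q\succeq0$ for $t\ge T$.

\textbf{2. No missing modes.} The matrix $\Phi^\top$ is a fundamental matrix of
$\dot v=Gv$, so every solution $v$ is bounded. The bounded function
$q=v^\top Qv$ satisfies
\[
 \dot q=2\gamma q+v^\top(2Q^2+\dot Q)v\ge2\gamma q\qquad(t\ge T),
\]
so it cannot be positive at any $t\ge T$. As $v(t)$ may be prescribed freely,
$G(t)\preceq\gamma I$ for $t\ge T$. At a limit point, a missing mode would give
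$G$ an eigenvalue above $\gamma$. Thus $K_*$ is the only limit point of the
bounded trajectory $K(t)$.
\end{proof}

\end{document}
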